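\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for\\ Variance Adjusted Actor Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the variance-adjusted actor-critic algorithm of Tamar and Mannor drives the gradient of its objective to zero almost surely. The proof measures the critic's error by the distance to the graph of its equilibria, and rests on the convergence of nonnegative supermartingales alone. The assumption of countably many local optima is not needed. We make explicit two hypotheses that the original argument uses tacitly, and show that the theorem fails if either is deleted.
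\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} risk-sensitive reinforcement learning, a common objective is $\eta=J-\mu V$, where $J$ and $V$ are the mean and variance of the return. Tamar and Mannor \cite{TM} proposed an episodic actor-critic algorithm for this objective, with a linear critic. Their main result \cite[Theorem 10]{TM} is that the policy parameters $\theta_i$ satisfy $\nabla\eta(\theta_i)\to0$ almost surely.

In \cite{TM} a gradient formula is obtained by differentiating a Bellman equation for the second moment. Convergence is then sketched by passing to ordinary differential equations (ODEs) and invoking the two time-scale theory of \cite{Borkar,LC}. Later work on variance-penalized actor-critic methods argues in the same way \cite{Jain,Panda}.

Direct arguments are known for related problems. They add the squared error of the fast iterate to a Lyapunov function for the slow one. The closest to ours are \cite{Vid} and \cite{CSY}. In \cite{Vid} almost sure convergence is derived from the Robbins--Siegmund lemma, but the slow system must be globally exponentially stable, and the Lyapunov functions must have Lipschitz gradients. In \cite{CSY} the objective may be nonconvex, but the bounds hold in expectation, and the equilibrium of the fast iterate must be a smooth function of the slow one. If it is only Lipschitz, the standard estimate leaves a term $\beta_i^2/\alpha_i$, where $\alpha_i$ and $\beta_i$ are the fast and slow step sizes. The conditions of \cite{TM} do not make this term summable. In \cite{Huang,Chandak} smoothness is removed from mean square bounds; \cite{Chandak} does so for contractive maps, by evaluating the equilibrium along an auxiliary noise-averaged recursion.

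In this work we use the same kind of Lyapunov function, with two changes. First, we replace the critic's squared error by the squared \emph{distance to the graph} of its equilibria. A squared distance admits a quadratic upper bound however rough the set is, so neither smoothness nor an auxiliary recursion is required. This is a relative of the Moreau envelope arguments of \cite{DD,CMSS}. Second, we show from a one-step inequality that the \emph{cube} of the truncated gradient norm converges. This replaces the usual analysis of excursions \cite{BT}; the square of the norm is used similarly in \cite{BCN}, under extra smoothness. The resulting proof has no Bellman equations, no ODEs and no limit set theory, and it puts no condition on the stationary points.

The statement in \cite{TM} is false if read literally, and we should be clear about what is proved here. The theory it invokes presupposes Lipschitz mean updates and bounded iterates, and neither is listed among its assumptions. We require less: the mean update of the \emph{critic} is \emph{locally} Lipschitz, and the conclusion holds on the event that the \emph{actor's} iterates are bounded. Appendix \ref{app:examples} shows that neither condition can be deleted. When the assumptions hold uniformly in $\theta$, our proof needs no boundedness at all. We also correct a misprint in the actor's update. The step size conditions are exactly those of \cite{TM}.

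\section{Framework and Background}

An episode $x_0,u_0,\dots,x_\tau$ of a finite Markov decision process starts at a fixed state $x_0$, and ends at the first time $\tau$ at which the terminal state is reached. Actions are drawn from a policy $\pi_\theta(u|x)$, $\theta\in\R^n$, and $\E^\theta$ is the corresponding expectation. Below, $x$ ranges over the set $X$ of nonterminal states, and $\sum_t$ runs over $0\le t<\tau$. For a reward function $r$, we split the return $B$ into its past and future at time $t$:
\begin{equation*}
B=\sum_t r(x_t),\qquad S_t=\sum_{s<t}r(x_s),\qquad R_t=B-S_t .
\end{equation*}
Returns are undiscounted, as they are in the algorithm and proofs of \cite{TM}. For $\mu\in\R$, let
\begin{equation*}
\eta_J(\theta)=\E^\theta B,\qquad \eta(\theta)=\E^\theta B-\mu\operatorname{Var}^\theta B .
\end{equation*}
The score is $\psi^\theta(x,u)=\nabla\log\pi_\theta(u|x)$, and the critic uses feature vectors $\phi_J^\theta(x,u)$ and $\phi_M^\theta(x,u)$. Their values at $(x_t,u_t)$ are written $\psi_t$, $\phi_{J,t}$ and $\phi_{M,t}$. The two occupancy measures are
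\begin{equation*}
q^\theta(x,u)=\E^\theta\sum_t\mathbf 1_{\{x_t=x,\,u_t=u\}},\qquad
\tilde q^\theta(x,u)=\E^\theta\sum_tS_t\mathbf 1_{\{x_t=x,\,u_t=u\}} .
\end{equation*}
We collect the hypotheses of \cite{TM}, leaving out the countability of the local optima.

\begin{assumption}\label{as:main}
The score and the second derivatives of $\eta$ exist and are bounded. For every $\theta$:
\begin{enumerate}
\item[(a)] $\pi_\theta$ is proper, i.e., the terminal state is reachable under $\pi_\theta$ from every state;
\item[(b)] $q^\theta$ and $\tilde q^\theta$ are strictly positive;
\item[(c)] the coordinates of $\phi_J^\theta$ are linearly independent functions of $(x,u)$, as are those of $\phi_M^\theta$;
\item[(d)] there are matrices $L_J^\theta,L_M^\theta$ such that $\psi^\theta=L_J^\theta\phi_J^\theta=L_M^\theta\phi_M^\theta$ (compatibility).
\end{enumerate}
\end{assumption}

Our only convergence tool is the following form of a lemma of Robbins and Siegmund \cite{RS}. We write $\E_i$ for conditional expectation with respect to the $i$th $\sigma$-field of a filtration.

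\begin{proposition}\label{prop:RS}
Let $Z_i,a_i,h_i$ be finite, nonnegative and adapted, with $Z_0$ constant, and let $\sigma$ be a stopping time. Suppose that
\begin{equation*}
\E_iZ_{i+1}\le Z_i+a_i(1+Z_i)-h_i\qquad\text{on }\{i<\sigma\}.
\end{equation*}
Then, almost surely on $\{\sigma=\infty,\ \sum_ia_i<\infty\}$, $Z_i$ has a finite limit and $\sum_ih_i<\infty$.
\end{proposition}

\begin{proof}
Let $\Pi_i=\prod_{k<i}(1+a_k)$. The process $(1+Z_i)/\Pi_i+\sum_{k<i}h_k/\Pi_{k+1}$, stopped at $\sigma$, is a nonnegative supermartingale, so it has a finite limit. On the stated event, so does $\Pi_i$.
\end{proof}

\section{A Likelihood Ratio Formula for the Gradient}

We obtain the gradient by the likelihood ratio method \cite{Williams}, which was applied to the variance in \cite{TDM}.

\begin{proposition}\label{prop:grad}
Let Assumption \ref{as:main} hold. Then $\tau$ has geometric tails, uniformly for $\theta$ in any ball. If a function $f$ of the episode is bounded in absolute value by a polynomial in $\tau$, then $\nabla\E^\theta f=\E^\theta[f\sum_t\psi_t]$. In particular,
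\begin{equation}\label{eq:grad}
\nabla\eta(\theta)=\E^\theta\sum_t\psi_t\Big[\big(1+2\mu\eta_J(\theta)\big)R_t-\mu R_t^2-2\mu S_tR_t\Big].
\end{equation}
\end{proposition}

\begin{proof}
From each state, the probability of surviving $|X|$ steps is continuous in $\theta$ and less than one. This gives the tails. The probability $p_\theta$ of an episode satisfies $\nabla p_\theta=p_\theta\sum_t\psi_t$, and hence $p_{\theta'}\le p_\theta\exp(c\tau\|\theta'-\theta\|)$ for a constant $c$. By dominated convergence, the series $\sum fp_\theta$ over episodes may be differentiated term by term.

Since $\eta=\E^\theta B-\mu\E^\theta B^2+\mu(\E^\theta B)^2$, we get $\nabla\eta=\E^\theta\sum_t\psi_t[(1+2\mu\eta_J)B-\mu B^2]$. Substitute $B=S_t+R_t$. The terms $\psi_tS_t$ and $\psi_tS_t^2$ drop out, because $\psi_t$ has mean zero given $x_0,\dots,x_t$.
\end{proof}

\section{The Critic's Equilibrium, and Compatible Features}

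\subsection{The Update Directions}

The critic's parameters form one vector $w=(w_J,w_M,\tilde w_J,J_0)$. From an episode, the critic and the actor compute the directions
\begin{equation}\label{eq:H}
H(\theta,w)=\begin{pmatrix}
\sum_t\phi_{J,t}\,(R_t-\phi_{J,t}^\top w_J)\\
\sum_t\phi_{M,t}\,(R_t^2-\phi_{M,t}^\top w_M)\\
\sum_tS_t\,\phi_{J,t}\,(R_t-\phi_{J,t}^\top\tilde w_J)\\
B-J_0
\end{pmatrix}
\end{equation}
and
\begin{equation}\label{eq:G}
G(\theta,w)=\sum_t\psi_t\Big[(1+2\mu J_0)\,\phi_{J,t}^\top w_J-\mu\,\phi_{M,t}^\top w_M-2\mu S_t\,\phi_{J,t}^\top\tilde w_J\Big].
\end{equation}
The direction $G$ is the one whose mean is analyzed in \cite[Eq.~(10)]{TM}. The formula printed in \cite[Eq.~(6)]{TM} omits the factor $S_t$ and reverses two signs, which biases it even when the critic has converged (Appendix \ref{app:examples}).

The mean of $H$ is affine in $w$, say $\E^\theta H(\theta,w)=b(\theta)-A(\theta)w$. The matrix $A(\theta)$ is block diagonal, with blocks
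\begin{equation*}
\sum_{x,u}q^\theta\phi_J^\theta(\phi_J^\theta)^\top,\qquad
\sum_{x,u}q^\theta\phi_M^\theta(\phi_M^\theta)^\top,\qquad
\sum_{x,u}\tilde q^\theta\phi_J^\theta(\phi_J^\theta)^\top,\qquad 1 .
\end{equation*}
It is positive definite by Assumption \ref{as:main}(b) and (c). With $w^*(\theta)=A(\theta)^{-1}b(\theta)$, we therefore have
\begin{equation}\label{eq:meanH}
\E^\theta H(\theta,w)=-A(\theta)\big(w-w^*(\theta)\big).
\end{equation}

\subsection{Compatible Features}

The next proposition is the compatible features principle of \cite{SMSM,KT}, as extended to the variance in \cite{TM}.

\begin{proposition}\label{prop:comp}
Let Assumption \ref{as:main} hold. Then $\E^\theta G(\theta,w^*(\theta))=\nabla\eta(\theta)$.
\end{proposition}

\begin{proof}
At $w=w^*(\theta)$, every row of \eqref{eq:H} has mean zero. The last row gives $J_0=\eta_J(\theta)$. Multiplying the other three by $L_J^\theta$, $L_M^\theta$ and $L_J^\theta$ replaces their leading feature vectors by $\psi_t$. The resulting identities equate the means of the three terms of \eqref{eq:G} with the three terms of \eqref{eq:grad}.
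\end{proof}

\subsection{Uniform Bounds}

We call a nonempty closed set $\Theta\subset\R^n$ \emph{regular} if $\E^\theta\tau^6$, the features and $A(\theta)^{-1}$ are bounded on $\Theta$, and $w^*$ is Lipschitz on $\Theta$. Such sets are supplied by a local form of the Lipschitz hypothesis of \cite{Borkar}.

\begin{assumption}\label{as:lip}
The functions $A(\theta)$ and $b(\theta)$ are locally Lipschitz.
\end{assumption}

This holds whenever the features are locally Lipschitz in $\theta$, and in particular when they do not depend on $\theta$. Indeed, $A$ and $b$ are polynomials in the features, whose coefficients have locally bounded gradients by Proposition \ref{prop:grad}.

\begin{proposition}\label{prop:ball}
Let Assumptions \ref{as:main} and \ref{as:lip} hold. Then every closed ball is regular.
\end{proposition}

\begin{proof}
Proposition \ref{prop:grad} bounds $\E^\theta\tau^6$. On the ball, $A$ is continuous and positive definite, so $A^{-1}$ is bounded and $A^{-1}b$ is Lipschitz. The features are bounded because $q^\theta(\|\phi_J^\theta\|^2+\|\phi_M^\theta\|^2)\le\operatorname{tr}A(\theta)$ at each $(x,u)$, and $q^\theta$ is continuous and positive.
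\end{proof}

Let $\Theta$ be regular, so that $A$, $b$ and $w^*$ are bounded on it. For $\theta\in\Theta$ and any $w$, put $e=w-w^*(\theta)$. Since $B$, $S_t$ and $R_t$ are $O(\tau)$, we read off from \eqref{eq:H} and \eqref{eq:G} that
\begin{equation*}
H(\theta,w)=O\big(\tau^3(1+\|e\|)\big),\qquad G(\theta,w^*(\theta))=O(\tau^2),
\end{equation*}
\begin{equation*}
G(\theta,w)-G(\theta,w^*(\theta))=O\big(\tau^2(1+|J_0|)\|e\|\big).
\end{equation*}
Together with Proposition \ref{prop:comp}, this gives a constant $C\ge1$ such that, for all $\theta\in\Theta$ and all $w$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
|\eta|,\ |\eta_J|,\ \|\nabla\eta\|\le C,\qquad C^{-1}I\preceq A\preceq CI,\\
\|\E^\theta G-\nabla\eta\|\le C(1+|J_0|)\|e\|,\\
\E^\theta\|H\|^2\le C(1+\|e\|^2),\qquad \E^\theta\|G\|^2\le C(1+|J_0|)^2(1+\|e\|^2).
\end{gathered}
\end{equation}
We enlarge $C$ so that it is also a Lipschitz constant for $w^*$ on $\Theta$, and for $\nabla\eta$ on $\R^n$.

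\section{Convergence of the Episodic Algorithm}

The algorithm starts from fixed $\theta_0$ and $w_0$. At stage $i$ it draws an episode under $\pi_{\theta_i}$, and sets
\begin{equation}\label{eq:alg}
w_{i+1}=w_i+\alpha_iH_i,\qquad \theta_{i+1}=\theta_i+\beta_iG_i,
\end{equation}
where $H_i=H(\theta_i,w_i)$ and $G_i=G(\theta_i,w_i)$. In \cite[Eq.~(4)]{TM} the critic's direction is printed as $H(\theta_i,w_{i-1})$; Appendix \ref{app:lag} covers that reading as well.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:main} hold, and let the positive step sizes satisfy
\begin{equation*}
\sum_i\alpha_i=\sum_i\beta_i=\infty,\qquad \sum_i(\alpha_i^2+\beta_i^2)<\infty,\qquad \beta_i/\alpha_i\to0 .
\end{equation*}
Let $\Theta$ be regular. Then, almost surely on the event that $\theta_i\in\Theta$ for all $i$,
\begin{equation}\label{eq:claim}
\nabla\eta(\theta_i)\to0\qquad\text{and}\qquad w_i-w^*(\theta_i)\to0 .
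\end{equation}
In particular, under Assumption \ref{as:lip}, \eqref{eq:claim} holds almost surely on $\{\sup_i\|\theta_i\|<\infty\}$. If $\R^n$ is regular, \eqref{eq:claim} holds almost surely.
\end{theorem}

\begin{proof}
The last two claims follow from the first, applied to the balls of integer radius (Proposition \ref{prop:ball}) and to $\R^n$. Write
\begin{equation*}
g_i=\nabla\eta(\theta_i),\qquad e_i=w_i-w^*(\theta_i),\qquad \sigma=\inf\{i:\theta_i\notin\Theta\},
\end{equation*}
and let $\E_i$ condition on the episodes before stage $i$. These take countably many values, so no measurability questions arise. One-step inequalities below are stated on $\{i<\sigma\}$, and limits hold almost surely on $\{\sigma=\infty\}$.

We first dispose of the factor $1+|J_0|$ in \eqref{eq:bounds}. Let $J_0^i$ be the last coordinate of $w_i$, let $p$ be the nearest point to it in $[-C,C]$, and let $Y_i=(J_0^i-p)^2$. Since $(J_0^i-p)(\eta_J(\theta_i)-J_0^i)\le0$,
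\begin{equation}\label{eq:Y}
\E_iY_{i+1}\le\E_i\big(J_0^i-p+\alpha_i(B-J_0^i)\big)^2\le Y_i+O(\alpha_i^2)(1+Y_i).
\end{equation}
By Proposition \ref{prop:RS}, $J_0^i$ is bounded. From now on, $c_i$ stands for $c(1+|J_0^i|)^k$, with constants $c,k$ that may change between occurrences. Each such sequence is adapted, and bounded along the sample path.

\emph{Step 1: the distance to the graph.} Let $K=2C^3$ and
\begin{equation*}
D_i=\min_{y\in\Theta}\Big\{K^2\|\theta_i-y\|^2+\|w_i-w^*(y)\|^2\Big\}.
\end{equation*}
Let $y$ attain the minimum, and put $d=w_i-w^*(y)$. Since $\theta_i$ is a candidate for $y$, we have $D_i\le\|e_i\|^2$. Hence $K\|\theta_i-y\|\le\|e_i\|$, and $\|d-e_i\|\le C\|\theta_i-y\|\le\|e_i\|/(2C^2)$. It follows that
\begin{equation}\label{eq:equiv}
\tfrac14\|e_i\|^2\le D_i\le\|e_i\|^2,\qquad \ip{d}{A(\theta_i)e_i}\ge\frac{\|e_i\|^2}{2C}.
\end{equation}
The same $y$ is a candidate at the next stage, so
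\begin{equation*}
D_{i+1}\le K^2\|\theta_i-y+\beta_iG_i\|^2+\|d+\alpha_iH_i\|^2 .
\end{equation*}
We expand the squares, and use \eqref{eq:meanH}, \eqref{eq:bounds}, \eqref{eq:equiv} and $\beta_i=O(\alpha_i)$:
\begin{equation}\label{eq:D}
\E_iD_{i+1}\le D_i-\frac{\alpha_i}{C}\|e_i\|^2+c_i\beta_i\|e_i\|\big(\|g_i\|+\|e_i\|\big)+c_i\alpha_i^2\big(1+\|e_i\|^2\big).
\end{equation}

\emph{Step 2: adding the objective.} Let $F_i=(2C-\eta(\theta_i))^+$. By Taylor's inequality,
\begin{equation*}
2C-\eta(\theta_{i+1})\le F_i-\beta_i\ip{g_i}{G_i}+\tfrac C2\beta_i^2\|G_i\|^2 .
\end{equation*}
The right side is at least $C-\|g_i\|^2/(2C)>0$, so it bounds $F_{i+1}$ as well. By \eqref{eq:bounds},
\begin{equation*}
\E_iF_{i+1}\le F_i-\beta_i\|g_i\|^2+c_i\beta_i\|g_i\|\|e_i\|+c_i\alpha_i^2\big(1+\|e_i\|^2\big).
\end{equation*}
We add \eqref{eq:D}, and use $c_i\|g_i\|\|e_i\|\le\frac12\|g_i\|^2+\frac12c_i^2\|e_i\|^2$. For $Z_i=F_i+D_i$, this gives
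\begin{equation*}
\E_iZ_{i+1}\le Z_i-\frac{\beta_i}{2}\|g_i\|^2-\frac{\alpha_i}{2C}\|e_i\|^2
+\Big[c_i\alpha_i^2+\Big(c_i\beta_i-\frac{\alpha_i}{2C}\Big)^{+}\Big]\big(1+\|e_i\|^2\big).
\end{equation*}
Since $\beta_i/\alpha_i\to0$, the positive part is eventually zero, so the bracket is summable. Also $1+\|e_i\|^2\le4(1+Z_i)$, by \eqref{eq:equiv}. Proposition \ref{prop:RS} yields
\begin{equation}\label{eq:sums}
\sup_i\|e_i\|<\infty,\qquad \sum_i\beta_i\|g_i\|^2<\infty,\qquad \sum_i\alpha_i\|e_i\|^2<\infty .
\end{equation}

\emph{Step 3: the limits.} Let $v_i=\min(\|g_i\|,1)$, so that $|v_{i+1}-v_i|\le C\beta_i\|G_i\|$. For $v,v'\in[0,1]$ we have $(v')^3\le v^3+3v^2|v'-v|+3|v'-v|^2$. Therefore
\begin{equation*}
\E_iv_{i+1}^3\le v_i^3+c_i\big(\beta_i\|g_i\|^2+\beta_i^2\big)\big(1+\|e_i\|^2\big).
\end{equation*}
By \eqref{eq:sums}, the last term here is summable, and so are the last two terms of \eqref{eq:D}. By Proposition \ref{prop:RS}, both $v_i$ and $D_i$ converge. Their limits are zero, because $\sum_i\beta_iv_i^2$ and $\sum_i\alpha_iD_i$ are finite while $\sum_i\beta_i=\sum_i\alpha_i=\infty$. With \eqref{eq:equiv}, this proves \eqref{eq:claim}.
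\end{proof}

\section{Conclusion}

The convergence theorem of \cite{TM} follows from a likelihood ratio identity and a few one-step inequalities. The stability of the critic comes out of the proof, and the countability of the local optima plays no role.

As in the statement of \cite[Theorem 10]{TM}, the conclusion is stationarity. The sketch there goes on to assert convergence to a single point. This follows from Theorem \ref{thm:main}, for bounded iterates under Assumption \ref{as:lip}, when the stationary points are countable. Indeed, Proposition \ref{prop:RS} applied to $\sum_{k<i}\|\theta_{k+1}-\theta_k\|^2$ shows that the actor's steps tend to zero. The limit points then form a connected countable set, which is a single point.

\appendices

\section{The Critic with a Lagged Index}\label{app:lag}

Theorem \ref{thm:main} also holds with $H_i=H(\theta_i,w_{i-1})$, for any fixed $w_{-1}$. Put $\delta_i=\|w_i-w_{i-1}\|$. The mean of $H_i$ changes by a vector of norm at most $C\delta_i$. Since $\|d\|\le\|e_i\|$, the new cross term in Step 1 is at most
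\begin{equation*}
2C\alpha_i\|e_i\|\delta_i\le\delta_i^2+C^2\alpha_i^2\|e_i\|^2 .
\end{equation*}
Moreover, $\E_i\delta_{i+1}^2=\alpha_i^2\E_i\|H_i\|^2\le2C\alpha_i^2(1+\|e_i\|^2+\delta_i^2)$. Hence $D_i'=D_i+2\delta_i^2$ satisfies \eqref{eq:D}, with $3C\alpha_i^2D_i'-\delta_i^2$ added on the right. In the same way, $Y_i+(J_0^i-J_0^{i-1})^2$ satisfies the outer inequality of \eqref{eq:Y}.

Proposition \ref{prop:RS} accommodates the added terms. With $D_i'$ in place of $D_i$, Step 2 gives \eqref{eq:sums} and $\sum_i\delta_i^2<\infty$. Step 3 then shows that $v_i$ and $D_i'$ converge. Thus $D_i$ converges too, and the limits are zero as before.

\section{Why the Printed Statement Must Be Amended}\label{app:examples}

Take one nonterminal state with reward $1$, and two actions, \emph{stop} and \emph{stay}. For $\theta\in\R$, stop with probability $1/m$, where $m=2+\theta^2$. Then $B=\tau$ is geometric with mean $m$, and $\psi^\theta=\theta\chi^\theta$, where
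\begin{equation*}
\chi^\theta(\text{stop})=-\frac2m,\qquad \chi^\theta(\text{stay})=\frac{2}{m(m-1)} .
\end{equation*}
We have $q^\theta=(1,m-1)$ and $\tilde q^\theta=(m-1)q^\theta$. The mean of $R_t$ is $1$ after stopping and $1+m$ after staying, so $\E^\theta\sum_t\chi_tR_t=2$.

We use the features $\phi_J^\theta=\phi_M^\theta=s(\theta)\chi^\theta$, with $0<s\le1$. For $\mu=0$ the objective is $\eta=2+\theta^2$, and every assumption listed in \cite{TM} holds. In that case the printed actor coincides with \eqref{eq:G}, and reads
\begin{equation}\label{eq:ex}
\theta_{i+1}=\theta_i\Big(1+\beta_i\,s(\theta_i)\,w_J^i\sum_t\chi_t^2\Big).
\end{equation}
We start from $\theta_0=w_J^0=1$.

\subsection{Boundedness Cannot Be Deleted}

Let $\mu=0$ and $s\equiv1$, so that Assumption \ref{as:lip} holds. Take $\alpha_i=(i+1)^{-2/3}$. Choose $\beta_i\in[\frac1{i+1},\frac2{i+1}]$ successively so that the factor in \eqref{eq:ex} vanishes on no history. This excludes countably many values at each stage, and ensures that $\theta_i$ is never zero.

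Almost surely on the event $\{\theta_i\to0\}$, Theorem \ref{thm:main} gives $w_J^i\to w_J^*(0)=2/\E^0\sum_t\chi_t^2>0$. By \eqref{eq:ex}, $|\theta_i|$ is then eventually nondecreasing, a contradiction. Thus $\eta'(\theta_i)=2\theta_i$ tends to zero with probability zero.

\subsection{Assumption \ref{as:lip} Cannot Be Deleted}

Let $\mu=0$, and take any admissible step sizes. Call a history \emph{short} if, for each $k$, its episode at stage $k$ has length at most $k+1$. Let $T_i$ be the finite set of values that $\theta_i$ takes on short histories. We construct $s$ so that the sets $T_i$ are disjoint subsets of $[1,2)$, and $w_J^i>0$ on short histories.

Suppose that this holds up to stage $i$, with $s$ defined on $T_0\cup\dots\cup T_{i-1}$. Set $s=\epsilon$ on $T_i$. On the finitely many short histories, the next increments of $\theta$ and $w_J$ tend to zero with $\epsilon$, and that of $\theta$ is strictly positive by \eqref{eq:ex}. A small enough $\epsilon>0$ therefore continues the induction. Finally, set $s=1$ outside $\bigcup_iT_i$.

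Since $m<6$ on $[1,2)$, the entire run is short with probability at least $\prod_{k\ge1}(1-(5/6)^k)>0$. On that event the iterates are bounded, and yet $\eta'(\theta_i)\ge2$ for all $i$.

\subsection{The Printed Actor Is Biased}

Let $s\equiv1$, and let $\mu$ be arbitrary. The direction printed in \cite[Eq.~(6)]{TM} equals
\begin{equation*}
G+2\mu\sum_t\psi_t\,\phi_{J,t}^\top\big((1+S_t)\tilde w_J-2J_0w_J\big).
\end{equation*}
At $w=w^*(\theta)$ we have $\tilde w_J=w_J$, $J_0=m$ and $\E^\theta\sum_t\psi_t\phi_{J,t}^\top w_J=2\theta$. The mean of the printed direction is therefore $\eta'(\theta)-4\mu m\theta$. For $0<\mu<1/3$, this does not vanish at the maximizers of $\eta=m-\mu m(m-1)$.

\end{document}
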